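# Trial Averaging in Learning-Based Risk-Sensitive Control: A Sharp Ceiling of $n+1$ Trials

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Learning-based value iteration for risk-sensitive motor control repeats one experiment $L$ times and keeps only the across-trial averages of $x(t)$ and $x(t)x(t)^T$. This paper determines the price of this averaging. Consider two linear plants of order $n\ge2$ with the same deterministic input and the same, possibly control-dependent, noise. Suppose that the process noise excites every mode and that the drift difference lies in its range. The relative entropy of one trial then splits into a moment part and a circulation part. Averaging retains all $L$ copies of the first but fewer than $n+1$ copies of the second, and we find the optimal constant for every $n$ and $L$. We next study a family of single-input damped chains under bounded experiments of length $T\ge2$. The minimax squared error of the risk-sensitive gain is of order $\min\{1,n/(T\min\{L,n\})\}$ for all $2\le L\le6^n$, against $\min\{1,n/(LT)\}$ without averaging. For fixed $T$ and a slowly vanishing accuracy $\varepsilon$, averaging raises the required number of trials from $\Theta(n/\varepsilon^2)$ to $n^{(2+o(1))n}$.**

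## I. INTRODUCTION

Risk-sensitive optimal control [1] accounts for several features of human movement under uncertainty [2]. Cui, Pang and Jiang [3] proposed that the risk-sensitive feedback gain is learned by value iteration from noisy data. Their algorithm runs $L$ trials with a common initial state and input, and replaces the expectations in Itô's formula by averages over the trials. Their main theorem states that the learned gain is accurate once $L$ exceeds some threshold $L^*$, whose size is left open. Expected quadratic data also underlie other adaptive dynamic programming methods [4] and the identification of systems with multiplicative noise [5]. It is therefore natural to ask how small $L^*$ can be for any method that uses such averages.

Three lines of work bear on this question.

- Learning can take exponentially many samples for chains in which the noise excites the distant states only indirectly [6], [7]. We borrow the chain structure. Our noise excites every state directly, and the plants are easy to learn from individual trials.
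- Rotational drift can be invisible in the marginal laws of a diffusion [8], [9]. This identifiability result does not settle the question, because the fluctuations of finite averages are correlated in time and do reveal rotation. The information in such fluctuations was studied for finite Markov chains in [10].
- The sample covariance of repeated trials is a Wishart process [11]. Its likelihood and long-time estimation theory, for fixed dimension and degrees of freedom, are given in [12].

To our knowledge, none of these works gives a finite-sample limit on the information that averaging retains.

In this paper, we first find this limit (Theorem 1). The part of a drift change that does not affect the mean and covariance contributes less than $n+1$ trials' worth of relative entropy, however many trials are averaged. The constant is optimal for each $n$ and $L$. We then give matching minimax bounds for the risk-sensitive gain on a family of damped chains (Theorem 2). On this family the error stops improving, up to constant factors, at $L\approx n$, and stays at that level for exponentially many trials. Hence no refinement of the regression or of the value iteration in [3] can make $L^*$ polynomial in $n$. The lower bound concerns bounded experiments that are open loop, as in [3], or that use one fixed feedback gain when there is no control-dependent noise.

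Section II formulates the problem and proves the ceiling. Section III treats the chain, and Section IV concludes.

*Notations:* $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $X^\dagger$ and $\operatorname{im}X$ are the pseudoinverse and range of $X$, and $[X,Y]=XY-YX$. The standard basis is $e_1,\dots,e_n$. We write $J_k=e_{2k-1}e_{2k}^T-e_{2k}e_{2k-1}^T$ and $\Pi_k=J_kJ_k^T$. Positive absolute constants are denoted by $c$ and $C$ and may change from line to line.

## II. INFORMATION IN TRIAL AVERAGES

### A. Risk-Sensitive Learning from Repeated Trials

The motor plant of [3] is

$$dx=(Ax+Bu)\,dt+\sum_{k=1}^qC_ku\,dw_k+D\,d\zeta,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

where $w_k$ and $\zeta$ are independent standard Brownian motions. Given weights $Q,R\succ0$ and a risk parameter $\alpha$, the gain to be learned is $K^*=R^{-1}B^TP^*$, where $P^*$ is the stabilizing solution of

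$$A^TP+PA+Q-P(BR^{-1}B^T-\alpha DD^T)P=0. \tag{2}$$

Let $x^1,\dots,x^L$ be independent trials on $[0,T]$ with the same $x_0$ and the same bounded deterministic input $u$. The *averaged record* is the pair of paths

$$\bar x(t)=\frac1L\sum_{l=1}^Lx^l(t),\qquad \frac1L\sum_{l=1}^Lx^l(t)x^l(t)^T,\qquad 0\le t\le T.$$

The data matrices in [3, Algorithm 1] are functions of this record and of $u$.

Put $F(t)=[C_1u(t),\dots,C_qu(t),D]$, $G=FF^T$ and $\nu=L-1$. Multiply $[x^1,\dots,x^L]$ on the right by a fixed orthogonal matrix whose first column has entries $L^{-1/2}$. The result is $[\sqrt L\,\bar x,\,Y]$, where the $n\times\nu$ process $Y$ is independent of $\bar x$ and satisfies

$$dY=AY\,dt+F\,d\beta,\qquad Y(0)=0,$$

for a matrix Brownian motion $\beta$. The averaged record is therefore equivalent to the independent pair $(\bar x,W)$, where $W=YY^T$. Let $\mu(t)$ and $\Sigma(t)$ be the mean and covariance of one trial. Then $W(t)$ is Wishart with $\nu$ degrees of freedom and scale $\Sigma(t)$.

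### B. Relative Entropy of the Averaged Record

We compare $(A,B)$ with a second plant $(A',B')$ that has the same $C_k$, $D$, $x_0$ and $u$. Write $\Delta=A-A'$ and $\Delta_B=B-B'$. Expectations refer to the first plant unless stated otherwise.

*Assumption 1:* $n\ge2$, the pair $(A,D)$ is controllable, and $\operatorname{im}[\Delta\ \ \Delta_B]\subset\operatorname{im}D$.

This makes $\Sigma(t)\succ0$ for $t>0$ and keeps the relative entropies below finite. It holds, for example, when the arm model of [3] is compared in two different linear force fields.

For $X\succeq0$, define $a_t(X)=\operatorname{Tr}(G^\dagger\Delta X\Delta^T)$ and

$$b_t(X)=\min\big\{\operatorname{Tr}(G^\dagger HXH^T):\ \operatorname{im}H\subset\operatorname{im}G,\ \ HX+XH^T=\Delta X+X\Delta^T\big\}. \tag{3}$$

Thus $b_t(X)$ is the cost of the cheapest drift that moves $X$ in the same way as $\Delta$. For $G=I$ it is the Bures–Wasserstein quadratic form [13]. Clearly $0\le b_t\le a_t$. Moreover,

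$$b_t(X)=\max_{\Gamma\in\mathbb S^n}\big\{2\operatorname{Tr}(\Gamma\Delta X)-\operatorname{Tr}(\Gamma G\Gamma X)\big\}. \tag{4}$$

Indeed, for feasible $H$, the objective in (3) minus that in (4) equals $\operatorname{Tr}(G^\dagger(H-G\Gamma)X(H-G\Gamma)^T)\ge0$. The concave quadratic in (4) is therefore bounded above and has a maximizer. Its first-order condition says that $H=G\Gamma$ is feasible, which gives equality. We use the maximizer of least norm, which is Borel in $(t,X)$. By (4), $b_t$ is convex and positively homogeneous.

Let $g(t)=(\Delta\mu+\Delta_Bu)^TG^\dagger(\Delta\mu+\Delta_Bu)$, and set

$$\mathcal I_m=\frac12\int_0^T\big(g+b_t(\Sigma)\big)dt,\qquad \mathcal I_c=\frac12\int_0^T\big(a_t(\Sigma)-b_t(\Sigma)\big)dt .$$

By Girsanov's theorem, the relative entropy of the first plant with respect to the second, based on all $L$ trials, is

$$\mathrm{KL}_{\rm all}=L\,\mathcal I_m+L\,\mathcal I_c. \tag{5}$$

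The *moment part* $\mathcal I_m$ vanishes exactly when the two plants have the same $\mu$ and $\Sigma$ on $[0,T]$. We call $\mathcal I_c$ the *circulation part*.

Let $\mathrm{KL}_{\rm avg}$ be the corresponding relative entropy of the averaged record. The next lemma extends the formula that follows from the Wishart likelihood of [12] to all $L$ and to time-varying, degenerate noise.

*Lemma 1:* Under Assumption 1,

$$\mathrm{KL}_{\rm avg}=\frac12\int_0^T\big(Lg+a_t(\Sigma)+\mathbb E\,b_t(W(t))\big)dt .$$

*Proof:* The mean $\bar x$ obeys (1) with the noise divided by $\sqrt L$. By Girsanov's theorem it contributes the first two terms. It remains to find the relative entropy $\mathrm{KL}_W$ of $W$. Let $\Gamma$ be the maximizer in (4) at $X=W(t)$, and let $H=G\Gamma$.

For the upper bound, we mix the trials by a rotation that $W$ cannot detect. The matrix $N=(H-\Delta)W$ is skew-symmetric, so $\operatorname{im}N=\operatorname{im}N^T\subset\operatorname{im}Y$. Hence $\Omega=Y^\dagger N(Y^\dagger)^T$ is skew-symmetric and $Y\Omega=(H-\Delta)Y$. Set $(\Omega_j,H_j)=(\Omega,H)$ when $\|\Omega\|\le j$, and $(\Omega_j,H_j)=(0,\Delta)$ otherwise. Solve $\dot U=\Omega_jU$ with $U(0)=I$. Then $U$ is adapted and orthogonal, and $\tilde\beta=\int d\beta\,U$ is a Brownian motion. The process $\tilde Y=YU$ satisfies $\tilde Y\tilde Y^T=W$ and

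$$d\tilde Y=A'\tilde Y\,dt+F(d\tilde\beta+\phi\,dt),\qquad \phi=F^\dagger H_jYU .$$

For any adapted $\phi$, the law of $\tilde\beta+\int\phi\,dt$ has relative entropy at most $\frac12\mathbb E\int\|\phi\|_F^2dt$ with respect to Wiener measure [14, Proposition 1]. Data processing gives

$$\mathrm{KL}_W\le\tfrac12\mathbb E\int_0^T\operatorname{Tr}(G^\dagger H_jWH_j^T)\,dt .$$

The integrand is at most $a_t(W)$ and converges to $b_t(W)$ as $j\to\infty$. Dominated convergence yields the upper bound.

For the lower bound, let $\Gamma_j=\Gamma\mathbf 1\{\|\Gamma\|\le j\}$ and define the following functional of $W$:

$$\Lambda=\frac12\int_0^T\operatorname{Tr}\big(\Gamma_j[\,dW-(A'W+WA'^T+\nu G)dt\,]\big)-\frac12\int_0^T\operatorname{Tr}(\Gamma_jG\Gamma_jW)\,dt .$$

Under the second plant, the first term is a martingale with quadratic variation $\int\operatorname{Tr}(\Gamma_jG\Gamma_jW)dt$. Thus $e^\Lambda$ has mean at most one under that plant. The Donsker–Varadhan inequality gives

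$$\mathrm{KL}_W\ge\mathbb E\Lambda=\tfrac12\mathbb E\int_0^Tb_t(W)\mathbf 1\{\|\Gamma\|\le j\}\,dt,$$

and we let $j\to\infty$. ■

### C. The Ceiling

Define

$$c_{n,L}=\begin{cases}L,&L\le n,\\[2pt] n+1-\dfrac{2}{L-n+2},&L>n.\end{cases}$$

*Theorem 1:* Under Assumption 1, for every $L\ge1$,

$$L\,\mathcal I_m+\mathcal I_c\ \le\ \mathrm{KL}_{\rm avg}\ \le\ L\,\mathcal I_m+c_{n,L}\,\mathcal I_c . \tag{6}$$

For every $n$, $L$ and $T$, the constant $c_{n,L}$ cannot be decreased, even among pairs with $\mathcal I_m=0$, $D=I$ and $u=0$.

*Proof:* Jensen's inequality gives $\mathbb E\,b_t(W)\ge\nu b_t(\Sigma)$. With Lemma 1, this is the left inequality. For the right inequality it suffices to show

$$\mathbb E\,b_t(W)\le(\nu-\kappa)\,a_t(\Sigma)+\kappa\,b_t(\Sigma),\qquad\kappa=L-c_{n,L}. \tag{7}$$

If $L\le n$, then $\kappa=0$ and (7) follows from $b_t\le a_t$. So let $\nu\ge n$. We construct a feasible point of (3) by a shrinkage similar to that of Efron and Morris [15], using a separate coefficient in each plane of rotation.

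Let $H_0$ attain $b_t(\Sigma)$. Then $N_0=(\Delta-H_0)\Sigma$ is skew-symmetric, with range in $\operatorname{im}G$. By the real normal form of a skew-symmetric matrix, there is a matrix $\Theta$ with

$$\Theta\Theta^T=\Sigma,\qquad N_0=\Theta\Big(\sum_k\omega_kJ_k\Big)\Theta^T .$$

The matrix $V=\Theta^{-1}W\Theta^{-T}$ is standard Wishart. Put

$$f_k=\frac{2}{\operatorname{Tr}(\Pi_kV^{-1})},\qquad N=\Theta\Big(\sum_kf_k\omega_kJ_k\Big)\Theta^T,\qquad H=\Delta-NW^{-1}.$$

Since $N$ is skew-symmetric and has the same range as $N_0$, the matrix $H$ is feasible in (3) at $X=W$.

We first compute $\mathbb Ef_k$. The inverse $V_2$ of a $2\times2$ principal block of $V^{-1}$ is standard Wishart with $d=\nu-n+2$ degrees of freedom [16, Theorem 3.2.11]. We have $f_k=2\det V_2/\operatorname{Tr}V_2$. The variable $\operatorname{Tr}V_2\sim\chi^2_{2d}$ is independent of $V_2/\operatorname{Tr}V_2$, and $\mathbb E\det V_2=d(d-1)$. Therefore

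$$\mathbb Ef_k=\frac{2\,\mathbb E[\operatorname{Tr}V_2]\;\mathbb E[\det V_2]}{\mathbb E[(\operatorname{Tr}V_2)^2]}=\frac{d(d-1)}{d+1}=\kappa,$$

and $\mathbb EN=\kappa N_0$.

An orthogonal transformation of any one of the planes $\operatorname{im}\Pi_k$ preserves the law of $V$ and the values of all the $f_k$. Consequently,

$$\mathbb E[f_kf_{k'}\Pi_kV^{-1}\Pi_{k'}]=0\quad(k\ne k'),$$

$$\mathbb E[f_k^2\,\Pi_kV^{-1}\Pi_k]=\tfrac12\mathbb E[f_k^2\operatorname{Tr}(\Pi_kV^{-1})]\,\Pi_k=\kappa\Pi_k .$$

The first expectation exists by the second and the Cauchy–Schwarz inequality. It follows that $\mathbb E[NW^{-1}N^T]=\kappa N_0\Sigma^{-1}N_0^T$, and hence

$$\begin{aligned}\mathbb E[HWH^T]&=\nu\Delta\Sigma\Delta^T-\kappa(\Delta N_0^T+N_0\Delta^T)+\kappa N_0\Sigma^{-1}N_0^T\\&=(\nu-\kappa)\Delta\Sigma\Delta^T+\kappa H_0\Sigma H_0^T .\end{aligned}$$

Taking the trace against $G^\dagger$ proves (7).

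For optimality, take $x_0=0$, $u=0$, $D=I$, $A=\operatorname{diag}(-\lambda,-\lambda,0,\dots,0)$ and $\Delta=J_1$. Then $\Sigma=\operatorname{diag}(v,v,t,\dots,t)$ with $v=(1-e^{-2\lambda t})/(2\lambda)$. So $\mathcal I_m=0$, $a_t(\Sigma)=2v$ and $\mathcal I_c=\int_0^Tv\,dt$.

Let $b^{(\delta)}$ denote (4) with $\Delta=J_1$ and $G=\operatorname{diag}(1,1,\delta,\dots,\delta)$. A change of variables in (4) gives $b_t(W)=v\,b^{(v/t)}(V)$, where $V=\Sigma^{-1/2}W\Sigma^{-1/2}$. Exchanging two suprema shows that $b^{(\delta)}\uparrow b^{(0)}$ as $\delta\downarrow0$.

At $\delta=0$, feasibility in (3) forces $(J_1-H)V=fJ_1$ for a scalar $f$. There are two cases.

- If $\nu<n$, then almost surely $\operatorname{im}V$ does not contain $\operatorname{im}J_1$. By skew-symmetry $f=0$, so $\mathbb Eb^{(0)}(V)=2\nu$.
- If $\nu\ge n$, the objective is $\operatorname{Tr}(J_1VJ_1^T)-4f+f^2\operatorname{Tr}(\Pi_1V^{-1})$. It is minimized at $f=f_1$, so $\mathbb Eb^{(0)}(V)=2(\nu-\kappa)$.

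In both cases $\mathbb Eb^{(0)}(V)=2(c_{n,L}-1)$. As $\lambda\to\infty$, we have $v/t\to0$, and $2\lambda v\to1$ boundedly. Lemma 1 now gives $\mathrm{KL}_{\rm avg}/\mathcal I_c\to c_{n,L}$. ■

*Remark 1:* For a fixed pair of plants with $\mathcal I_m>0$, the first term in (6) dominates for large $L$. This agrees with the consistency theorem of [3]. The next section shows that this can take a very long time.

## III. LEARNING THE GAIN OF A DAMPED CHAIN

### A. Model and Minimax Rates

Let $S_0e_j=e_{j+1}-e_{j-1}$, with $e_0=e_{n+1}=0$. This matrix is skew-symmetric and $\|S_0\|\le2$. Consider the plants

$$A=-20I+S,\qquad S=OS_0O^T,\qquad B=Oe_1,\qquad D=I,\qquad C_1=\sigma B, \tag{8}$$

where $q=1$, $\sigma\in[0,1]$ is known, and $O$ is an unknown orthogonal matrix. Each plant is the same stable, controllable chain, driven at one end and observed in unknown coordinates. The value 20 only serves to shorten the estimates. The cost is

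$$Q=\operatorname{diag}(\tfrac32I_3,\ \tfrac12I_3,\ I_{n-6}),\qquad R=1,\qquad|\alpha|\le1 .$$

An *experiment* consists of an initial state $x_0$ and an input $u=-K_0x+\eta(t)$. The signal $\eta$ is deterministic, and $\|x_0\|,\|K_0\|,|\eta(t)|\le1$. If $\sigma>0$, we require $K_0=0$, so that all trials receive the same input. Section II then applies with $A-BK_0$ and $\eta$ in place of $A$ and $u$.

Let $\mathcal R_{\rm avg}$ be the infimum of $\sup_O\mathbb E\|\hat K-K^*\|^2$ over all experiments and all estimators based on the averaged record. Define $\mathcal R_{\rm all}$ in the same way for estimators that see every trial. Write

$$\ell=\min\{L,n\},\qquad\tau_r=\min\{6^{-r},\,(3T)^r/r!\}.$$

*Theorem 2:* Let $n\ge22$, $L\ge2$ and $T\ge2$. For the family (8):

1) $c\min\{1,\frac n{LT}\}\le\mathcal R_{\rm all}\le C\min\{1,\frac n{LT}\}$.

2) $\mathcal R_{\rm avg}\le C\min\{1,\ \frac n{\ell T},\ C^nn^{2n}/L\}$.

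3) If $r$ is an integer with $1\le r\le n-11$ and $L\tau_r^2\le1$, then $\mathcal R_{\rm avg}\ge c\min\{1,\frac{n-10-r}{\ell T}\}$.

In particular, taking $r=\lceil n/2\rceil$, the risk $\mathcal R_{\rm avg}$ is of order $\min\{1,\frac n{\ell T}\}$ for all $2\le L\le6^n$.

*Corollary 1:* Fix $T\ge2$, and let $\varepsilon_n\to0$ with $\log(1/\varepsilon_n)=o(n\log n)$. For the family (8), the least $L\ge2$ with $\mathcal R_{\rm all}\le\varepsilon_n^2$ is $\Theta(n/\varepsilon_n^2)$. The least $L\ge2$ with $\mathcal R_{\rm avg}\le\varepsilon_n^2$ is $n^{(2+o(1))n}$.

*Proof:* The first claim is part 1), and the upper bound in the second is part 2). For the lower bound, apply part 3) with $n-10-r=\lfloor Tn\varepsilon_n^2/c\rfloor+1=o(n)$. For large $n$, it gives $\mathcal R_{\rm avg}>\varepsilon_n^2$ whenever $L\le(r!/(3T)^r)^2=n^{(2-o(1))n}$. ■

The proof of Theorem 2 uses the following lemma. For a random matrix $X$, write $|X|_*=\sup_{\|y\|=1}(\mathbb E\|Xy\|^2)^{1/2}$, where $y$ is deterministic.

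*Lemma 2:* Let $S$ be any skew-symmetric matrix, $\|B\|\le1$, $|\alpha|\le1$ and $\|Q-I\|\le\frac12$. Put $M=BB^T-\alpha I$. With $A=-20I+S$, $D=I$ and $R=1$, the stabilizing solution of (2) satisfies $P\succ0$, $\|P\|\le1/20$ and

$$P=\int_0^\infty e^{-40t}e^{-St}(Q-PMP)e^{St}\,dt . \tag{9}$$

If $\hat K$ is the gain of a random pair $(\hat S,\hat B)$ of the same kind, then

$$\mathbb E\|\hat K-K^*\|^2\le C\big(|\hat S-S|_*^2+\mathbb E\|\hat B-B\|^2\big). \tag{10}$$

*Proof:* Equation (2) reads $40P+SP-PS=Q-PMP$, which is equivalent to (9). Since $\|M\|\le2$, the right side of (9) is a contraction of the ball $\|P\|\le1/20$ in $\mathbb S^n$. The fixed point is positive definite because $Q-PMP\succ0$. It is stabilizing because $\|MP\|<20$.

Let $\delta P=\hat P-P$, and define $\delta S$ and $\delta M$ similarly. Subtracting the two equations gives

$$40\,\delta P+\hat S\,\delta P-\delta P\,S=\hat P\,\delta S-\delta S\,P-\hat P\hat M\,\delta P-\hat P\,\delta M\,P-\delta P\,MP .$$

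Denote the right side by $Z$. Then $\delta P=\int_0^\infty e^{-40t}e^{-\hat St}Ze^{St}dt$. In each term, the factors to the right of the difference are deterministic, and those to the left are bounded. Hence

$$40|\delta P|_*\le\tfrac1{10}|\delta S|_*+\tfrac15|\delta P|_*+\tfrac1{400}|\delta M|_* .$$

Now use $\|\delta M\|\le2\|\hat B-B\|$ and $(\hat K-K^*)^T=\hat P(\hat B-B)+\delta P\,B$. ■

### B. Proof of the Lower Bounds

Fix an experiment and an integer $r$ with $1\le r\le n-11$. Put $p=n-10-r$.

*Step 1: Coordinates.* The eigenvalues $\frac32$ and $\frac12$ of $Q$ each have multiplicity three. They therefore have unit eigenvectors $y_+$ and $y_-$ orthogonal to both $x_0$ and $K_0^T$. The family (8) is invariant under orthogonal changes of basis, so we may choose the basis as follows:

- $e_1=(y_++y_-)/\sqrt2$ and $e_n=(y_+-y_-)/\sqrt2$;
- $e_2,\dots,e_5$ span the rest of these two eigenspaces;
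- $e_6$ and $e_7$ are such that $x_0,K_0^T\in\mathcal H:=\operatorname{span}(e_1,\dots,e_7)$.

Then $Q=I+Q_1$, where $\|Q_1\|=\frac12$, $Q_1e_1=\frac12e_n$ and $Q_1e_j=0$ for $6\le j\le n-1$.

Let $P_0$ be the Riccati solution for $O=I$. We have

$$\|e^{-S_0t}Q_1e^{S_0t}-Q_1-t[Q_1,S_0]\|\le4t^2 .$$

The $(n-1,1)$ entries of $Q$ and $[Q_1,S_0]$ are $0$ and $\frac12$, respectively. The term $PMP$ contributes at most $1/8000$ to (9). Hence

$$e_{n-1}^TP_0e_1\ge\frac1{3200}-\frac1{8000}-\frac1{8000}=\frac1{16000}. \tag{11}$$

*Step 2: A hypercube of plants.* Let $\mathcal W=\operatorname{span}(e_{r+8},\dots,e_{n-1})$, which has dimension $p+2$. Write the projection of $P_0e_1$ onto $\mathcal W$ as $\gamma w$, with $\|w\|=1$ and $\gamma>0$. By (11), $\gamma\ge1/16000$. Complete $w$ to an orthonormal basis $w,w_0,\dots,w_p$ of $\mathcal W$. For $0<\delta^2\le1/p$ and $s\in\{\pm1\}^p$, define

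$$z_s=\sqrt{1-p\delta^2}\,w_0+\delta\sum_{i=1}^ps_iw_i,\qquad O_s=I-(w-z_s)(w-z_s)^T .$$

The reflection $O_s$ maps $w$ to $z_s$ and fixes $\mathcal W^\perp$ pointwise. It therefore preserves both $B=e_1$ and $Q$. Thus the Riccati solution for $O_s$ is $O_sP_0O_s^T$, and its gain is exactly

$$K_s^T=P_0e_1-\gamma w+\gamma z_s . \tag{12}$$

Let $S_s=O_sS_0O_s^T$. Suppose that $s$ and $s'$ differ in one sign, and put $\Delta=S_s-S_{s'}$. Then $\|O_s-O_{s'}\|_F\le4\sqrt2\,\delta$, so

$$\|\Delta\|_F^2\le512\,\delta^2. \tag{13}$$

*Step 3: The moment part is small.* Put $X=S_s-e_1K_0$ and $\bar A=-20I+X$. We have $S_se_j=S_0e_j$ for $j\le r+6$. It follows that $\Delta X^i\mathcal H=\{0\}$ for $i<r$. Also $\|X\|\le3$ and $\|e^{Xt}\|\le e^{|t|}$. Taylor's formula gives, for $y\in\mathcal H$ and $t\le T$,

$$\|\Delta e^{\bar At}y\|\le\|\Delta\|\,e^{-19t}\frac{(3t)^r}{r!}\|y\|\le\tau_re^{-t}\|\Delta\|\,\|y\| . \tag{14}$$

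Here we used $(18t)^r/r!\le e^{18t}$. In particular $\|\Delta\mu(t)\|\le\tau_r\|\Delta\|$. Since $I\preceq G\preceq2I$, we get $g\le\tau_r^2\|\Delta\|^2$ and

$$\tfrac1{42}(1-e^{-42t})I\preceq\Sigma(t)\preceq\tfrac1{19}I .$$

Let $v(t)=(1-e^{-40t})/40$. The matrix $\Sigma_1=\Sigma-vI$ satisfies $\Sigma_1(0)=0$ and

$$\dot\Sigma_1=\bar A\Sigma_1+\Sigma_1\bar A^T+Z,\qquad Z=\sigma^2\eta^2e_1e_1^T-v(e_1K_0+K_0^Te_1^T).$$

We have $\operatorname{im}Z\subset\mathcal H$ and $\|Z\|_F\le1$. So (14) and $\|e^{\bar At}\|\le e^{-19t}$ give

$$\|\Delta\Sigma_1\|_F\le\tfrac1{20}(1-e^{-20t})\,\tau_r\|\Delta\| .$$

Because $\Delta$ is skew-symmetric, $H=\Delta\Sigma_1\Sigma^{-1}$ is feasible in (3) at $\Sigma$. Therefore

$$b_t(\Sigma)\le\|\Delta\Sigma_1\|_F^2\,\|\Sigma^{-1}\|\le\tau_r^2\|\Delta\|^2 .$$

Using also $a_t(\Sigma)\le\|\Delta\|_F^2/19$ and $\tau_r\le1/6$, we obtain

$$\mathcal I_m\le T\tau_r^2\|\Delta\|_F^2,\qquad\mathcal I_m+\mathcal I_c\le\tfrac1{20}T\|\Delta\|_F^2 . \tag{15}$$

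*Step 4: Testing.* Suppose that $L\tau_r^2\le1$. Theorem 1, (13) and (15) give

$$\mathrm{KL}_{\rm avg}\le\Big(1+\frac{\ell+1}{20}\Big)T\|\Delta\|_F^2\le512\,\ell T\delta^2 .$$

Choose $\delta^2=\min\{1/p,\ 1/(1024\,\ell T)\}$. By Pinsker's inequality, the records of neighboring plants are within total variation distance $\frac12$.

We now use Assouad's argument [17]. Draw $s$ uniformly. For any estimator, the sign of $\hat Kw_i$ differs from $s_i$ with probability at least $\frac14$. By (12), each such error adds at least $\gamma^2\delta^2$ to $\|\hat K-K_s\|^2$. Thus $\mathcal R_{\rm avg}\ge p\gamma^2\delta^2/4$, which proves part 3).

For the lower bound in part 1), take $r=1$. By (5), (13) and (15), $\mathrm{KL}_{\rm all}\le512LT\delta^2$. The same argument applies with $L$ in place of $\ell$. ■

*Remark 2:* At least $p/8$ signs are wrong with probability at least $1/7$, so the lower bounds also hold with constant probability. The hypercube does not depend on $\eta$. The bounds therefore also cover an exploration signal that is drawn at random once and reused in every trial.

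### C. Proof of the Upper Bounds

Let $T'=T/2$. Use the experiment $x_0=0$, $K_0=0$, $\eta=\mathbf 1_{[T',T]}$. The estimate $\hat K=0$ has error at most $1/20$, so we may assume that the rate being proved is at most one. By (10), it suffices to estimate $S$ and $B$.

*Step 1: Estimating $S$ from the averaged record.* On $[0,T']$, the entries of $Y(t)$ are independent $N(0,v(t))$ variables, with $v$ as above. Define the skew-symmetric Itô integral

$$\hat S=\Big(2\nu(n+2)\int_0^{T'}v^2dt\Big)^{-1}\int_0^{T'}(dW\,W-W\,dW). \tag{16}$$

Put $\Xi=W-\nu vI$. With $d\mathcal N=d\beta\,Y^T+Y\,d\beta^T$, we have $dW=(-40W+[S,W]+\nu I)dt+d\mathcal N$. Hence

$$dW\,W-W\,dW=(S\Xi^2-2\Xi S\Xi+\Xi^2S)\,dt+[d\mathcal N,\Xi]. \tag{17}$$

At each time, $\Xi=v\sum_{l=1}^\nu\xi_l$. The $\xi_l$ are independent copies of $\xi=\chi\chi^T-I$, where $\chi\sim N(0,I)$. Direct calculation gives $\mathbb E\xi^2=(n+1)I$ and $\mathbb E[\xi S\xi]=-S$. So the drift in (17) has mean $2\nu(n+2)v^2S$, and $\hat S$ is unbiased.

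Fix a unit vector $y$ and put $\rho=\nu^2n^2+\nu n^3$. For $X\in\{I,S\}$,

$$\mathbb E\|\xi_1X\xi_2y\|^2\le Cn^2,\qquad\|\mathbb E[\xi X\xi]\|\le Cn,\qquad\mathbb E\|\xi X\xi y\|^2\le Cn^3 .$$

The last bound follows from $\|\xi\|\le\|\chi\|^2+1$ and $\|\xi y\|\le\|\chi\||\chi^Ty|+1$. In the expansion of $\Xi X\Xi y$, off-diagonal terms belonging to different unordered pairs are orthogonal, and the diagonal terms are independent. Hence $\mathbb E\|\Xi X\Xi y\|^2\le C\rho$.

The canonical correlations between $Y(t)$ and $Y(t')$ are at most $e^{-20|t-t'|}$. For jointly Gaussian vectors, the same bound holds for the correlation of any two square-integrable functions of them [18, Chapter 10]. The integral of the centered drift in (17), applied to $y$, thus has second moment at most $C\rho T$.

The martingale $[d\mathcal N,\Xi]y$ is a sum of four terms. By the Itô isometry and rotational invariance, each has expected quadratic variation rate $\mathbb E\operatorname{Tr}(W\Xi^2)$ or $n^{-1}\mathbb E[\operatorname{Tr}W\operatorname{Tr}\Xi^2]$. Both are at most $C\rho$, because $W=\Xi+\nu vI$ and

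$$\mathbb E\operatorname{Tr}\Xi^2=v^2\nu n(n+1),\qquad\mathbb E\operatorname{Tr}\Xi^3\le C\nu n^3,\qquad\mathbb E[\operatorname{Tr}\Xi\operatorname{Tr}\Xi^2]\le C\nu n^3 .$$

The normalizing factor in (16) is at least $c\nu nT$. Therefore

$$|\hat S-S|_*^2\le\frac{C\rho T}{(\nu nT)^2}\le\frac{Cn}{\ell T}. \tag{18}$$

*Step 2: Estimating $S$ from all trials.* Here $Y$ is available, and we use

$$\hat S=\Big(2\nu\int_0^{T'}v\,dt\Big)^{-1}\int_0^{T'}(dY\,Y^T-Y\,dY^T).$$

The drift of the integrator is $2\nu vS+S\Xi+\Xi S$. Applied to $y$, its centered part has second moment at most $C\nu n$, and the martingale part has expected quadratic variation rate at most $C\nu n$. The argument of Step 1 gives $|\hat S-S|_*^2\le Cn/(LT)$.

*Step 3: Estimating $B$.* Let $\bar m$ be the time average of $\bar x$ over $[T',T]$. Let $\hat B$ be the projection onto the unit ball of

$$\frac{\bar x(T)-\bar x(T')}{T'}-(\hat S-20I)\bar m .$$

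Before the projection, the error is $-(\hat S-S)\bar m$ plus a noise term with second moment $(n+\sigma^2)/(LT')$. The vector $\bar m$ is independent of $\hat S$. Since $\|e^{At}\|=e^{-20t}$, we have $\mathbb E\|\bar m\|^2\le C(1+n/(LT))\le C$. Thus

$$\mathbb E\|\hat B-B\|^2\le C|\hat S-S|_*^2+\frac{Cn}{LT}.$$

Together with (10), Steps 1–3 prove the upper bound in part 1) and the bound $Cn/(\ell T)$ in part 2).

*Step 4: The end of the plateau.* Put $h=1/n$ and $E=e^{hS_0}$, and define

$$\mathcal K=[e_1,Ee_1,\dots,E^{n-1}e_1],\qquad\Psi=\int_0^he^{(S_0-20I)t}dt .$$

Let $\mathcal X$ be the matrix with columns

$$e^{20jh}\big(\bar x(T'+(j+1)h)-\bar x(T'+jh)\big),\qquad j=0,\dots,n-1 .$$

Then $\mathbb E\mathcal X=O\Psi\mathcal K$ and $\mathbb E\|\mathcal X-\mathbb E\mathcal X\|_F^2\le Cn^2/L$. The matrix $\Psi$ is normal, and its eigenvalues have real part at least $ch$. So $\|\Psi^{-1}\|\le Cn$.

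To bound $\mathcal K^{-1}$, let $i\theta_k$ be the eigenvalues of $S_0$, with orthonormal eigenvectors $\varphi_k$. The vector $\prod_{j\ne k}(S_0-i\theta_jI)e_1$ is a multiple of $\varphi_k$. Its last coordinate is $1$, so its norm is at least one. Since $|e^{ih\theta_k}-e^{ih\theta_j}|\ge h|\theta_k-\theta_j|/2$, the vector $\prod_{j\ne k}(E-e^{ih\theta_j}I)e_1$ is a multiple of $\varphi_k$ with norm at least $(2n)^{1-n}$. This vector is a combination of the columns of $\mathcal K$ whose coefficients have absolute sum at most $2^{n-1}$. Hence $\mathcal K$ is invertible and

$$\|\mathcal K^{-1}\|\le\sqrt n\,(4n)^{n-1}.$$

Let $\hat O$ be an orthogonal matrix nearest to $\mathcal X\mathcal K^{-1}\Psi^{-1}$ in Frobenius norm. Then $\mathbb E\|\hat O-O\|_F^2\le C^nn^{2n}/L$. Applying (10) with $\hat S=\hat OS_0\hat O^T$ and $\hat B=\hat Oe_1$ completes part 2). ■

## IV. CONCLUSION

Under Assumption 1, averaging over trials preserves the moment part of the information and fewer than $n+1$ trials' worth of the circulation part, with an exactly optimal constant. On the damped chains (8), this ceiling produces a plateau in the minimax error of the risk-sensitive gain. For fixed trial length and slowly vanishing accuracy, $n^{(2+o(1))n}$ averaged trials are necessary and sufficient. The obstacle disappears if the learner forms the products $dx^l\,(x^l)^T$ within each trial before averaging.

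The minimax result is a worst-case statement and does not assert a plateau for the six-dimensional arm model of [3]. It also leaves open experiments whose feedback gain varies in time or is adapted between batches, and feedback exploration under control-dependent noise.
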